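# A Helly-Type Criterion and Minimax Rates for the Persistent Homology of Measure Bifiltrations

Claude

*Autonomous unpublished manuscript*

## Abstract

The measure bifiltration filters a space by both scale and density. It includes the multicover and subdivision-Rips bifiltrations, and representations of its persistent homology serve as features in machine learning. The convergence rates obtained for these features from Prokhorov stability deteriorate with the dimension. In this article, we determine exactly when this persistent homology can be estimated uniformly over all distributions. The data domain is any bounded separable subset of a contractible metric space whose finite intersections of open balls are empty or contractible. We prove that uniform estimation is possible, in each fixed homological degree, if and only if the domain satisfies an approximate fractional Helly theorem. This can happen even when the masses of balls do not converge uniformly. For subdivision-Rips, under a mild nondegeneracy condition, the sizes of the octahedra in the domain determine the minimax rate up to logarithms. On the Euclidean ball of dimension $D\ge2$, this rate is $n^{-2/(D+3)}$. We also find the minimax exponent for the multicover bifiltration on the unit ball of $L^p$, $1<p<\infty$, and characterize the separable Banach spaces whose unit ball allows uniform estimation for every equivalent norm.

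## 1 Introduction

Topological data analysis describes a data set through the homology of a family of spaces built on it. For noisy data, a scale parameter alone is not enough, because a few outliers can create or destroy prominent features. One therefore also filters by density. For a probability measure $\mu$ on a metric space $Z$, a standard construction is the *measure bifiltration*

$$\mathcal F^\mu_{r,t}=\{z\in Z:\ \mu(B(z,r))\ge t\}. \tag{1}$$

For a point cloud, this is the multicover bifiltration. For a suitable $Z$, it has the homology of Sheehy's subdivision-Rips bifiltration [9, 23].

Statistical use of this construction requires the module computed from $n$ samples to be close to the module of $\mu$. Blumberg and Lesnick [9] bounded the distance between these modules by a Prokhorov distance. Loiseaux, Carrière and Blumberg [20, Section 4.1] deduced convergence rates for their stable representations. In $\mathbb R^D$, those rates are never faster than $n^{-1/(D+2)}$. On an infinite-dimensional ball, the Prokhorov distance gives no uniform rate at all.

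This leaves a basic question. *On which data domains can this persistent homology be learned without assumptions on the distribution, and how fast?* For the masses of a family of sets, the answer is given by Vapnik–Chervonenkis theory [2, 24]. We show that for persistent homology it is given by a Helly property.

**Contributions.** All results are under the standing assumptions of Section 2, and the homological degree is arbitrary but fixed.

- We prove that uniform estimation in every degree is possible if and only if the following holds: a measure whose samples of some fixed size usually fit in a ball is mostly contained in a slightly larger ball. Polynomial rates hold exactly when that sample size is polynomial in the inverse accuracy (Theorem 1).
- We show that octahedra are the only obstruction for subdivision-Rips. They determine the minimax rate in degree $k$ up to logarithms, provided the domain contains one octahedron of size $k+2$ (Theorem 3).
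- For the multicover bifiltration, we prove the rate $\sqrt{D\log n/n}$ for every norm on $\mathbb R^D$, and dimension-free rates in complete CAT(0) spaces and in $L^p$, $1<p<\infty$. We show that a separable Banach space has nontrivial type if and only if uniform estimation is possible on the unit ball of every equivalent norm (Theorem 4).

The upper bounds are attained by the module of the sample itself. The lower bounds hold for every estimator, even of the first persistence landscape alone.

**Related work.** Minimax or nearly minimax rates are known for persistence diagrams of supports [12] and for function-geometric multifiltrations [5]. They assume lower bounds on the masses of small balls, which we do not. For the Euclidean norm, the classical VC bound for balls already gives the rate $\sqrt{D/n}$ for (1). That argument fails for general norms, since translates of a convex body in $\mathbb R^3$ can have infinite VC dimension [21]. Learning without uniform convergence is known in stochastic convex optimization [22]. Small models of our bifiltrations are studied in [4, 18], and our Lemma 2 is an approximate version of the nerve models of Lesnick and McCabe [18].

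Our criterion is close to the dimension-free Helly theorems of [1, 15] and to the clustering tests of Alon, Dar, Parnas and Ron [3], who also used antipodal pairs for lower bounds. The proofs adapt sample compression [19], the container algorithms of Kleitman–Winston [16] and Campos–Samotij [11], greedy core-sets [6], and moment matching [17]. That excluded octahedra limit the number of maximal cliques of a graph is classical [14].

**Outline.** Section 2 fixes the setting. Section 3 states the criterion, Section 4 gives convergence rates, and Section 5 concludes. Proofs are in the appendices.

## 2 Background

**Measure bifiltrations.** Throughout, $(Z,d)$ is a contractible metric space in which finite intersections of open balls $B(z,r)$ are empty or contractible. The *domain* is a nonempty separable set $X\subseteq Z$ contained in a closed ball of radius $1$. All distributions are Borel probability measures on $X$. The *radius* of a finite set $S\subseteq X$ is

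$$\rho(S)=\inf_{z\in Z}\max_{p\in S}d(z,p),\qquad \rho(\varnothing)=-\infty .$$

There are two main cases.

- In the *multicover case*, $Z$ is the space in which the data are given, such as a normed space or a complete CAT(0) space.
- In the *Rips case*, $X$ is any separable metric space of diameter at most $2$, embedded in $Z=\ell^\infty(X)$ by $x\mapsto d(x,\cdot)$. Then $\rho(S)=\operatorname{diam}(S)/2$. By Lemma 1, (1) then computes the subdivision-Rips homology of point clouds.

For $(r,t)\in\mathbb R^2$, put $\mathbb M_k(\mu)(r,t)=H_k(\mathcal F^\mu_{r,t})$, with coefficients in a fixed field. The structure maps increase $r$ and decrease $t$.

**Distances and representations.** For $y=(r,t)$, write $y+e=(r+e,t-e)$. Two modules are *$e$-interleaved* if there are natural maps $\mathbb M(y)\to\mathbb M'(y+e)$ and $\mathbb M'(y)\to\mathbb M(y+e)$ whose composites are the structure maps. The interleaving distance $d_{\rm I}$ is the infimum of such $e\ge0$. It is at most $1$ between any two modules $\mathbb M_k(\mu)$ and $\mathbb M_k(\nu)$.

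The first landscape [25] is

$$\lambda(\mathbb M)(y)=\sup\{e\ge0:\ \mathbb M(y-e)\to\mathbb M(y+e)\text{ is nonzero}\},$$

with value $0$ if there is no such $e$. It is $1$-Lipschitz from $d_{\rm I}$ to the supremum norm.

**Risks.** Let $\mu_n$ be the empirical measure of $n\ge2$ independent samples from $\mu$. Define

$$\overline R_k(n)=\sup_\mu\mathbb E\,d_{\rm I}\big(\mathbb M_k(\mu_n),\mathbb M_k(\mu)\big),\qquad 
\underline R_k(n)=\inf_{\hat\lambda}\sup_\mu\mathbb E\,\big\|\hat\lambda-\lambda(\mathbb M_k(\mu))\big\|_\infty,$$

where $\hat\lambda$ ranges over all estimators based on the sample. The minimax risk for estimating the module in $d_{\rm I}$ lies between $\underline R_k(n)$ and $\overline R_k(n)$. We call $X$ *estimable* if $\overline R_k(n)\to0$ for every $k$.

Bounds on $\overline R_k$ pass to every $d_{\rm I}$-Lipschitz representation. They also give confidence sets. Indeed, changing one sample point moves the module by at most $1/n$. By McDiarmid's inequality, the error is thus at most $\overline R_k(n)+\sqrt{u/(2n)}$ with probability at least $1-e^{-u}$.

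The positive constants $c_k,C_k$ depend only on $k$. We refer to [10] for standard probabilistic inequalities.

## 3 The Helly function: a criterion for estimability

### 3.1 Definition and main result

**Definition 1.** For $\varepsilon\in(0,1)$, let $h(\varepsilon)$ be the least integer $h\ge1$ with the following property, or $\infty$ if there is none. Let $r\ge0$, and let $\mu$ be a finitely supported distribution whose independent samples satisfy

$$\mathbb P\big(\rho(\{X_1,\dots,X_h\})\le r\big)\ge\tfrac12 .$$

Then some $S\subseteq\operatorname{supp}\mu$ satisfies $\rho(S)\le r+\varepsilon$ and $\mu(S)\ge1-\varepsilon$. We call $h$ the *Helly function* of $X$.

This definition involves a single ball and no homology. Nevertheless, it controls the whole module.

**Theorem 1.** *The following are equivalent:*

1. *$X$ is estimable;*
2. *$\underline R_0(n)\to0$;*
3. *$h(\varepsilon)<\infty$ for every $\varepsilon\in(0,1)$.*

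*More precisely, for all $k\ge0$, $n\ge2$ and $\varepsilon\in(0,1)$,*

$$\overline R_k(n)\le C_k\left(\varepsilon+\frac{h(\varepsilon)}{\varepsilon}\sqrt{\frac{\log n}{n}}\right), \tag{2}$$

$$\underline R_0(n)\ge \varepsilon/16\quad\text{whenever } h(\varepsilon)>2n^2. \tag{3}$$

*In particular, every $\overline R_k(n)$ decays polynomially if and only if $h(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.*

The proof is in Appendix B.

### 3.2 From short descriptions to interleavings

All our upper bounds follow from one principle. It is enough to describe each set of small radius approximately, using a few of its own points and a blank symbol $*$.

**Definition 2.** Let $\varepsilon,\gamma\ge0$ and let $f\ge1$ be an integer. The domain $X$ has *$(\varepsilon,\gamma)$-codes of length $f$* if the following holds for every $r\in[0,1]$ and every distribution $\mu$ with finite support $P$. One can assign sets $C_w,E_w\subseteq P$ to the words $w\in(P\cup\{*\})^f$ so that:

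1. $\rho(C_w)\le r+\varepsilon$ and $\mu(E_w)\le\gamma$ for every $w$;
2. every $S\subseteq P$ with $\rho(S)\le r$ is contained in $C_w\cup E_w$ for some $w\in(S\cup\{*\})^f$.

The assignment may depend on the unknown $\mu$, because it is used only in the analysis.

**Theorem 2.** *If $X$ has $(\varepsilon,\gamma)$-codes of length $f$, then for all $k\ge0$ and $n\ge2$,*

$$\overline R_k(n)\le C_k\left(\varepsilon+\gamma+\sqrt{\frac{f\log n}{n}}\right).$$

The proof is in Appendix A. It compares both modules with a common finite nerve.

## 4 Convergence rates

### 4.1 Subdivision-Rips bifiltrations

**Definition 3.** An *$\varepsilon$-octahedron of size $m$* consists of points $p_1^\pm,\dots,p_m^\pm\in X$ such that, for some $r\ge0$,

$$\rho(\{p_i^+,p_i^-\})>r+\varepsilon\ \text{ for all } i,\qquad \rho(\{p_1^{u_1},\dots,p_m^{u_m}\})\le r\ \text{ for all } u\in\{+,-\}^m .$$

Let $\operatorname{oct}(\varepsilon)$ be the supremum of their sizes, or $0$ if there are none.

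Octahedra give lower bounds in every ambient space $Z$.

**Proposition 1.** *If $1\le m\le n$ and $\operatorname{oct}(\varepsilon)\ge m+k+1$, then*

$$\underline R_k(n)\ge c_k\,\frac{\min\{\varepsilon,\sqrt{m/n}\}}{\log^3n}.$$

*If $\operatorname{oct}(\varepsilon)=\infty$ for some $\varepsilon>0$, then $X$ is not estimable.*

In the Rips case, these bounds are matched up to logarithms.

**Theorem 3.** *In the Rips case, for every $\varepsilon>0$,*

$$\overline R_k(n)\le C_k\left(\varepsilon+\sqrt{\frac{(1+\operatorname{oct}(\varepsilon))\log^3 n}{n}}\right). \tag{4}$$

*Thus $X$ is estimable if and only if $\operatorname{oct}(\varepsilon)<\infty$ for all $\varepsilon>0$.*

*Suppose also that $\operatorname{oct}(\varepsilon_0)\ge k+2$ for some $\varepsilon_0>0$. For $n\ge\varepsilon_0^{-2}$, put $\varepsilon_n=\sup\{\varepsilon>0:\operatorname{oct}(\varepsilon)\ge n\varepsilon^2\}$. Then*

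$$c_k\,\frac{\varepsilon_n}{\log^3n}\ \le\ \underline R_k(n)\ \le\ \overline R_k(n)\ \le\ C_k\,\varepsilon_n\log^{3/2}n. \tag{5}$$

**Corollary 1.** *For fixed $D$ and $k$, and up to logarithmic factors, the minimax rate for subdivision-Rips homology in degree $k$ is:*

- *$n^{-2/(D+3)}$ on the Euclidean unit ball of $\mathbb R^D$, for $D\ge2$;*
- *$n^{-1/(D+2)}$ on the round sphere $S^D$ with its geodesic metric, scaled to diameter $2$, for $D\ge1$.*

*In the Rips case, the unit ball of $\ell^2$ is not estimable.*

So the exponent given by Prokhorov stability is optimal on geodesic spheres, but not on Euclidean balls. The proofs are in Appendix C.

### 4.2 Multicover bifiltrations

For $q\ge2$, call $Z$ *$q$-uniformly convex* if there is $\kappa>0$ such that, for all $x,y\in Z$, some $z\in Z$ satisfies

$$d(z,p)^q\le\tfrac12d(x,p)^q+\tfrac12d(y,p)^q-\kappa\, d(x,y)^q\qquad\text{for all }p\in Z. \tag{6}$$

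CAT(0) spaces satisfy this with $q=2$. For $1<p<\infty$, the space $L^p$ satisfies it with $q=\max\{p,2\}$ [7].

A Banach space has *nontrivial type* if, for some $s\in(1,2]$ and $T<\infty$, all finite families of vectors satisfy $\mathbb E\|\sum\xi_iz_i\|\le T(\sum\|z_i\|^s)^{1/s}$. Here the $\xi_i$ are independent uniform signs.

**Theorem 4.** *Fix $k\ge0$.*

*(a) If $Z$ is a normed space of dimension $D\ge1$, then $\overline R_k(n)\le C_k\sqrt{D\log n/n}$.*

*(b) If $Z$ is complete and $q$-uniformly convex, then $\overline R_k(n)=O\big((\log n/n)^{1/(q+1)}\big)$, with a constant depending only on $k,q,\kappa$. If $X$ is the unit ball of $Z=L^p[0,1]$, with $1<p<\infty$ and $q=\max\{p,2\}$, then also $\underline R_k(n)=\Omega\big(n^{-1/(q+1)}/\log^3n\big)$.*

*(c) A separable real Banach space has nontrivial type if and only if, for every equivalent norm, the unit ball is estimable in the resulting normed space. In that case the rates are polynomial.*

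The proof is in Appendix D.

**Remark 1.** The homology can converge uniformly while the sets $\mathcal F_{r,t}$ do not. Take a Hilbert space with an orthonormal basis consisting of vectors $e_i$, for $i\in\mathbb N$, and $e_A$, for finite nonempty $A\subset\mathbb N$. Give it the equivalent norm

$$\|z\|=\max\Big\{\tfrac12\|z\|_2,\ \sup_{(i,A):\,i\in A}|z_i-z_A|\Big\}.$$

Its unit ball is estimable by (c). However, $\|e_i-e_A\|$ equals $2$ if $i\in A$ and $1$ otherwise. Let $\mu$ be uniform on $e_1,\dots,e_{2n}$, and let $A$ be the set of sampled indices. Then $\mu(B(e_A,3/2))\ge1/2$, while $\mu_n(B(e_A,2))=0$. Thus, for every $n$, inclusions give no interleaving of size less than $1/2$.

## 5 Conclusion

A fractional Helly property decides whether the persistent homology of the measure bifiltration can be estimated uniformly over all distributions. Whenever some estimator succeeds in degree $0$, the module of the sample succeeds in every degree.

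**Limitations.** (1) On a general domain, the bounds (2) and (3) match only polynomially. (2) The upper bounds are not uniform in the homological degree, and we have not optimized logarithmic factors. (3) The results concern sample size and not running time.

**Future work.** It would be useful to find a quantity that gives the multicover rate up to logarithms in every ambient space, as octahedra do in the Rips case.

## Appendix A. Proof of Theorem 2

We use two topological lemmas and one probabilistic lemma. Let $P\subseteq X$ be finite, and let $\nu$ be a probability measure on $P$, possibly vanishing at some points. For $y=(r,t)$, let $\mathcal S_y$ be the order complex of the poset

$$\{S\subseteq P:\ \rho(S)<r,\ \nu(S)\ge t\}.$$

The first lemma is the weighted form of the multicover nerve theorem [9, 23].

**Lemma 1.** *There is an isomorphism of modules $\mathbb M_k(\nu)\cong H_k(\mathcal S)$.*

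*Proof.* For each vertex $S$ of $\mathcal S_y$, put $U_S=\bigcap_{p\in S}B(p,r)$, with $U_\varnothing=Z$. Let $V_S$ be the subcomplex of $\mathcal S_y$ spanned by the supersets of $S$. The $U_S$ form an open cover of $\mathcal F^\nu_y$, and the $V_S$ cover $\mathcal S_y$.

In either cover, the members indexed by $S_0,\dots,S_j$ intersect if and only if $\rho(S_0\cup\dots\cup S_j)<r$. The intersection is then contractible, by the assumption on $Z$ in the first cover and because it is a cone in the second. So both covers are good and have the same nerve, compatibly with inclusions. The functorial nerve theorem [8] gives the result. ∎

Call a family $\mathcal C$ of subsets of $P$ an *$(\varepsilon,\gamma)$-net* for $\nu$ if every $S\subseteq P$ has a member $C(S)\in\mathcal C$ with

$$\rho(C(S))\le\rho(S)+\varepsilon,\qquad \nu(S\setminus C(S))\le\gamma .$$

**Lemma 2.** *Let $\mathcal C$ be an $(\varepsilon,\gamma)$-net for both $\nu$ and $\nu'$. Suppose $|\nu(A)-\nu'(A)|\le\delta$ for every intersection $A$ of at most $k+2$ members of $\mathcal C$. Then*

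$$d_{\rm I}(\mathbb M_k(\nu),\mathbb M_k(\nu'))\le2\varepsilon+2(k+2)\gamma+\delta .$$

*Proof.* Let $\mathcal N_y$ be the simplicial complex of nonempty $\sigma\subseteq\mathcal C$ such that $\nu(\bigcap\sigma)\ge t$ and $\rho(C)<r$ for all $C\in\sigma$. Define $\mathcal N'_y$ in the same way from $\nu'$. The $(k+1)$-skeleta of $\mathcal N$ and $\mathcal N'$ are $\delta$-interleaved by inclusions. By symmetry and Lemma 1, it suffices to show that $H_k(\mathcal S)$ and $H_k(\mathcal N)$ are $e$-interleaved, where $e=\varepsilon+(k+2)\gamma$.

We identify the homology of a complex with that of its barycentric subdivision. This natural identification is induced by any map that selects a vertex of each simplex.

*The maps.* For a chain $S_0\subset\dots\subset S_j$ in $\mathcal S_y$ with $j\le k+1$,

$$\nu\big(S_0\cap C(S_0)\cap\dots\cap C(S_j)\big)\ge t-(k+2)\gamma. \tag{7}$$

So $S\mapsto C(S)$ is a simplicial map from the $(k+1)$-skeleton of $\mathcal S_y$ to $\mathcal N_{y+e}$. It induces $\varphi:H_k(\mathcal S_y)\to H_k(\mathcal N_{y+e})$.

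The order-reversing map $\sigma\mapsto\bigcap\sigma$ is simplicial from the subdivision of $\mathcal N_y$ to $\mathcal S_y$. It induces $\psi:H_k(\mathcal N_y)\to H_k(\mathcal S_y)$. Neither formula depends on $y$, so both maps are natural.

*The composite $\psi\varphi$.* It is induced by $a(c)=\bigcap_{S\in c}C(S)$, defined on the poset of chains $c$ with at most $k+2$ elements. Put $b(c)=\min c$. By (7), the maps $a$, $b$ and $a\cap b$ all take values in the vertex poset of $\mathcal S_{y+e}$. They are order-reversing, and $a\supseteq a\cap b\subseteq b$ pointwise. Hence they are homotopic. Since $b$ selects a vertex of each chain, it induces the structure map.

*The composite $\varphi\psi$.* It is induced by $\sigma\mapsto C(\bigcap\sigma)$ on the $(k+1)$-skeleton of the subdivision of $\mathcal N_y$. Take a chain $\sigma_0\subset\dots\subset\sigma_j$ with $j\le k+1$. Each $C(\bigcap\sigma_i)$ contains all of $\bigcap\sigma_j$ except for mass at most $\gamma$. Therefore

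$$\sigma_j\cup\{C(\textstyle\bigcap\sigma_0),\dots,C(\bigcap\sigma_j)\}$$

is a simplex of $\mathcal N_{y+e}$. So the map is contiguous to a vertex selection, and it induces the structure map.

Composing $\psi$ with a structure map gives the required $e$-interleaving. ∎

Next we turn codes into a net whose size does not depend on the support of $\mu$. Put $\Delta=\sqrt{f\log n/n}$.

**Lemma 3.** *Suppose $X$ has $(\varepsilon,\gamma)$-codes of length $f$, and $\Delta\le\min\{\gamma,1/6\}$. Then every finitely supported $\mu$ has an $(\varepsilon+1/n,\,3\gamma)$-net $\mathcal C_0$ on its support with $\log|\mathcal C_0|=O(f\log n)$. The implied constant is absolute.*

*Proof.* Let $P=\operatorname{supp}\mu$. Fix $r\in G=\{0,1/n,\dots,1\}$ and a code at level $r$. Draw $Y_1,\dots,Y_n$ independently from $\mu$. Choose uniformly one of the $(n+1)^f$ words in the symbols $1,\dots,n,*$, and substitute $Y_i$ for $i$ to obtain a word $w$. Let $\pi$ be the law of $C_w$.

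Fix $S\subseteq P$ with $\rho(S)\le r$. For a fixed index word, condition on the at most $f$ points that it uses. The probability that $S\setminus(C_w\cup E_w)$ has mass above $\gamma$ but contains no $Y_i$ is at most $e^{-\gamma(n-f)}$. Our assumptions give $f\le n/2$ and

$$\gamma(n-f)\ge n\Delta/2\ge3f\log n\ge\log\big(2(n+1)^f\big).$$

So, with probability at least $1/2$, this happens for no index word. On that event, the word coding $S\cap\{Y_1,\dots,Y_n\}$ satisfies $\mu(S\setminus C_w)\le2\gamma$. Thus

$$\pi\{C:\mu(S\setminus C)\le2\gamma\}\ge b:=\tfrac12(n+1)^{-f}. \tag{8}$$

Now draw $C_1,\dots,C_J$ independently from $\pi$. Let $g$ equal $1$ on $(-\infty,2\gamma]$, equal $0$ on $[3\gamma,\infty)$, and be affine in between. Observe that

$$\mu(S\setminus C)=\langle\mathbf 1_S,\mathbf 1_{P\setminus C}\rangle_{L^2(\mu)}$$

is an inner product of vectors of norm at most $1$. Symmetrization, the contraction inequality and Cauchy–Schwarz give

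$$\mathbb E\sup_S\Big[\int g(\mu(S\setminus C))\,d\pi(C)-\frac1J\sum_jg(\mu(S\setminus C_j))\Big]
\le\frac2{\gamma J}\,\mathbb E\Big\|\sum_j\xi_j\mathbf 1_{P\setminus C_j}\Big\|_{L^2(\mu)}\le\frac2{\gamma\sqrt J}.$$

Take the least integer $J>(2/(\gamma b))^2$. For some outcome, the supremum is less than $b$. By (8), every $S$ with $\rho(S)\le r$ then satisfies $\mu(S\setminus C_j)<3\gamma$ for some $j$.

Let $\mathcal C_0$ consist of $\varnothing$ and these sets $C_j$, for all $r\in G$. Rounding $\rho(S)$ up to $G$ shows that $\mathcal C_0$ is a net. The size bound follows from $\gamma\ge\Delta\ge1/n$. ∎

*Proof of Theorem 2.* Since $d_{\rm I}\le1$, we may assume $\Delta\le1/6$. Replacing $\gamma$ by $\max\{\gamma,\Delta\}$, we may also assume $\gamma\ge\Delta$.

First let $\mu$ have finite support $P$, and let $X_1,\dots,X_n$ be the sample. Take the deterministic net $\mathcal C_0$ of Lemma 3. Let $\mathcal C_1$ consist of the sets $C_w$, for all levels $r\in G$ and all words $w$ in $X_1,\dots,X_n,*$. Put $\mathcal C=\mathcal C_0\cup\mathcal C_1$. Let $\delta$ be the maximum of $|\mu_n(A)-\mu(A)|$, where $A$ is either one of the corresponding sets $E_w$ or an intersection of at most $k+2$ members of $\mathcal C$.

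Each such $A$ is specified by levels, index words and members of $\mathcal C_0$. There are $\exp(O((k+2)f\log n))$ specifications, and each uses at most $(k+2)f$ sample points. Conditioning on those points and applying Hoeffding's inequality to the others gives, for each specification,

$$\mathbb P\big(|\mu_n(A)-\mu(A)|>(k+2)f/n+u\big)\le2e^{-2nu^2}.$$

A union bound and integration give $\mathbb E\delta\le C_k\Delta$.

For nonempty $S\subseteq P$, round $\rho(S)$ up to a level in $G$, and code $S\cap\{X_1,\dots,X_n\}$ at that level. The resulting word satisfies

$$\mu_n(S\setminus C_w)\le\mu_n(E_w)\le\gamma+\delta .$$

So $\mathcal C$ is an $(\varepsilon+1/n,\,3\gamma+\delta)$-net for both $\mu$ and $\mu_n$. Lemma 2 gives the claimed bound.

Now let $\mu$ be arbitrary and let $\alpha>0$. By separability, there is a Borel map $q:X\to X$ with finite range such that $A=\{x:d(x,q(x))>\alpha\}$ has $\mu(A)\le\alpha$. For any distribution $\nu$, the bifiltrations of $\nu$ and $q_*\nu$ are $(\alpha+\nu(A))$-interleaved by inclusions. Apply this to $\mu$ and $\mu_n$. The expected error for $\mu$ then exceeds that for $q_*\mu$ by at most $4\alpha$. Let $\alpha\to0$. ∎

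## Appendix B. Proof of Theorem 1

The next lemma adapts the partition-function argument of Campos and Samotij [11].

**Lemma 4.** *Suppose $h=h(\varepsilon)<\infty$, and put $m=\lceil16h/\varepsilon\rceil$. Then $X$ has $(\varepsilon,\varepsilon)$-codes of length $10m^2$.*

*Proof.* Fix $\mu$, its support $P$, and $r$. Put $\beta=1/(10m)$. Blanks are ignored when radii are computed. For $F,U\subseteq P$, define

$$\Psi(F,U)=(\mu+\delta_*)^{\otimes(m-1)}\big\{x\in(U\cup\{*\})^{m-1}:\ \rho(F\cup\{x_1,\dots,x_{m-1}\})\le r\big\},$$

where $\delta_*$ is a unit mass at $*$. If $\rho(F)\le r$, the all-blank tuple is counted, so $1\le\Psi(F,U)\le2^{m-1}$. Put

$$W(F,U)=\{p\in U:\ \Psi(F\cup\{p\},U)<(1-\beta)\Psi(F,U)\}.$$

*Reading a word.* Start from $(F,U)=(\varnothing,P)$, and stop as soon as $\mu(W(F,U))\le\beta$. Until then, a letter $p\in P$ adds $p$ to $F$, and a blank replaces $U$ by $U\setminus W(F,U)$. If the word ends before the process stops, or if $\rho(F)>r$ at the end, put $C_w=E_w=\varnothing$.

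*The final set is close to a set of small radius.* Suppose the process stops with $\rho(F)\le r$. Let $\omega$ be the probability measure proportional to $\mu|_U+\delta_*$. Let $a_j$ be the probability that $F$, together with $j$ independent samples from $\omega$, has radius at most $r$. Since $\omega(W(F,U))\le\beta$,

$$\frac{a_m}{a_{m-1}}=\int\frac{\Psi(F\cup\{p\},U)}{\Psi(F,U)}\,d\omega(p)\ge(1-\beta)^2\ge1-2\beta .$$

Apply the Efron–Stein inequality to the indicator of the event defining $a_m$. If resampling one coordinate destroys this event, then the other $m-1$ coordinates satisfy the radius condition and the new $m$-tuple does not. Hence

$$a_m(1-a_m)\le m(a_{m-1}-a_m),\qquad\text{so}\qquad 1-a_m\le\frac{2m\beta}{1-2\beta}\le\frac14 .$$

If $\mu(U)\le\varepsilon$, put $C_w=\varnothing$. Otherwise, the number of nonblank symbols among $m$ samples from $\omega$ is binomial with mean at least $m\varepsilon/2\ge8h$. By Chebyshev's inequality, it is at least $h$ with probability at least $3/4$. Given this, the first $h$ nonblank symbols are independent samples from $\mu(\cdot\mid U)$. Such samples therefore have radius at most $r$ with probability at least $a_m-1/4\ge1/2$. Definition 1 gives $C_w\subseteq U$ with $\rho(C_w)\le r+\varepsilon$ and $\mu(U\setminus C_w)\le\varepsilon$.

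In both cases, put $E_w=U\setminus C_w$.

*Coding a set.* Let $\rho(S)\le r$. At each step, write a point of $S\cap W(F,U)$ if there is one, and a blank otherwise. This preserves $F\subseteq S\subseteq U$.

No step increases $\Psi$, and each point letter multiplies it by less than $1-\beta$. So there are at most $(m-1)/\beta$ point letters. Each blank removes mass greater than $\beta$ from $U$, so there are at most $1/\beta$ blanks. The process thus stops within $m/\beta=10m^2$ steps, with $S\subseteq U=C_w\cup E_w$. Pad the word with blanks. ∎

*Proof of Theorem 1.* Inequality (2) follows from Lemma 4 and Theorem 2.

For (3), put $N=2n^2<h(\varepsilon)$. Then there are $r$ and a finitely supported $\mu$ with two properties:

- $N$ independent samples $Y_1,\dots,Y_N$ have radius at most $r$ with probability at least $1/2$;
- no set of radius at most $r+\varepsilon$ has mass at least $1-\varepsilon$.

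Let $y=(r+\varepsilon,1-\varepsilon)$. Then $\mathcal F^\mu_y=\varnothing$, so $\lambda(\mathbb M_0(\mu))(y)=0$. Let $\nu$ be the empirical measure of the $Y_i$. When their radius is at most $r$, the set $\mathcal F^\nu_{y-e}$ is nonempty for all $0\le e<\varepsilon$. In that case $\lambda(\mathbb M_0(\nu))(y)\ge\varepsilon$.

Suppose an estimator has risk below $\varepsilon/16$ for every distribution. By Markov's inequality, its error is always below $\varepsilon/2$ with probability at least $7/8$. Run it on $Y_{I_1},\dots,Y_{I_n}$, where the indices are independent and uniform. Conditionally on the $Y_i$, this is a sample from $\nu$. So $\hat\lambda(y)>\varepsilon/2$ with probability at least $7/16$.

On the other hand, the indices are distinct with probability at least $1-n^2/(2N)=3/4$. Given this, the input has law $\mu^{\otimes n}$. So the same event has probability at most $1/4+1/8<7/16$, a contradiction.

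The implication $1\Rightarrow2$ follows from $\underline R_0\le\overline R_0$. Inequality (3) gives $2\Rightarrow3$, and (2) gives $3\Rightarrow1$. The same two inequalities give the assertion about polynomial rates. ∎

## Appendix C. Proofs for Section 4.1

### C.1 Lower bounds from octahedra

*Proof of Proposition 1.* Fix an $\varepsilon$-octahedron of size $m+k+1$ at level $r$. Call a subset a *partial transversal* if it contains at most one point of each pair. Call the points of the last $k+1$ pairs *tags*. Let $L$ be the least even integer with $L\ge\max\{10,\log_2n\}$, and put

$$\eta=\tfrac14\sqrt{m/n},\qquad \Gamma=\frac{\eta}{3L^{3/2}},\qquad \tau=\frac{\Gamma}{4(k+1)},\qquad v=1-2(k+1)\tau\ge\tfrac12 .$$

For $\xi\in\{\pm1\}^{m\times L}$, put $\theta_i=L^{-1}\sum_j\xi_{ij}$. Let $\mu_\xi$ give mass $\tau$ to each tag, and mass $v(1\pm\eta\theta_i)/(2m)$ to $p_i^\pm$ for $i\le m$. The largest mass of a partial transversal without tags is

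$$\Phi(\xi)=\frac v2\Big(1+\frac\eta m\sum_{i=1}^m|\theta_i|\Big).$$

*Step 1: the landscape locates $\Phi$.* For $r<r'\le r+\varepsilon$, the vertices of $\mathcal S_{r',t}$ are the partial transversals of mass at least $t$. There are none if $t>\Phi+(k+1)\tau$.

If $\Phi<t\le\Phi+\tau$, every vertex contains a tag. Intersecting with the tags then maps $\mathcal S_{r',t}$ to the subdivided boundary of a $(k+1)$-dimensional cross-polytope, which is a $k$-sphere. Adding a fixed tag-free transversal of mass $\Phi$ gives a section of this map. Both maps commute with inclusions. So the structure maps of $H_k$ are nonzero throughout this range of $(r',t)$.

Put $e=\min\{\varepsilon,\tau\}/4$ and $r_0=r+\varepsilon/2$. By Lemma 1, the landscape is at least $2e$ at $(r_0,\Phi+\tau/2)$. It vanishes at $(r_0,t)$ for $t>\Phi+(k+1)\tau$.

Given an estimator $\hat\lambda$, let $\hat\Phi$ be $\sup\{t:\hat\lambda(r_0,t)\ge e\}$, clipped to $[v/2,\,v(1+\eta)/2]$. If the landscape error is less than $e$, then $|\hat\Phi-\Phi|\le(k+1)\tau$. Let $\zeta$ be the maximum over $\xi$ of the probability that the error is at least $e$. Then, for every $\xi$,

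$$\mathbb E|\hat\Phi-\Phi|\le(k+1)\tau+\eta\zeta. \tag{9}$$

*Step 2: two priors with different means.* Under the priors $\Pi_+$ and $\Pi_-$, let the rows of $\xi$ be independent and uniform subject to $\prod_j\xi_{ij}=+1$ and $-1$, respectively.

For even $s$, the average of $\xi_1\xi_2|s+\xi_1+\xi_2|$ over two uniform signs equals $\mathbf 1_{s=0}$. Hence, for $L$ independent uniform signs,

$$\Big|\mathbb E\Big[\big|\textstyle\sum_j\xi_j\big|\prod_j\xi_j\Big]\Big|=2^{-(L-2)}\dbinom{L-2}{L/2-1}\ge\dfrac1{\sqrt{2L}} .$$

A row has density $1\pm\prod_j\xi_j$ under $\Pi_\pm$, relative to uniform signs. Therefore

$$|\mathbb E_+\Phi-\mathbb E_-\Phi|\ge\frac{v\eta}{L\sqrt{2L}}\ge\Gamma. \tag{10}$$

*Step 3: the priors are nearly indistinguishable.* A sample that is not a tag can be generated by choosing $(i,j)$ uniformly, and then choosing a sign of mean $\eta\xi_{ij}$. Revealing $j$ can only increase the total variation distance between the two sample laws. Condition on the tags and the chosen cells, whose law does not depend on $\xi$. Let $N_{ij}$ be the number of samples in cell $(i,j)$.

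By Pinsker's inequality, the two possible laws of the signs in that cell are at total variation distance $s_{ij}\le\eta\sqrt{2N_{ij}}$. They share a common component of mass $1-s_{ij}$. The observations can thus be simulated by revealing each bit $\xi_{ij}$ independently with probability $s_{ij}$. Unless an entire row is revealed, the revealed bits are uniform under both priors.

Multinomial counts satisfy $\mathbb E\prod_jN_{ij}\le(n/(mL))^L$. So the two sample laws are at total variation distance at most

$$\sum_i\mathbb E\prod_js_{ij}\le m\Big(\eta\sqrt{\frac{2n}{mL}}\Big)^L\le n4^{-L}\le2^{-L}\le\frac{\Gamma}{4\eta}.$$

Since $\hat\Phi$ ranges over an interval of length at most $\eta$, we get $|\mathbb E_+\hat\Phi-\mathbb E_-\hat\Phi|\le\Gamma/4$.

Together with (9) and (10), this gives $\Gamma\le\Gamma/2+2\eta\zeta+\Gamma/4$. Hence $\zeta\ge1/(24L^{3/2})$. The worst-case risk is at least $e\zeta$, which proves the first assertion.

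For the second assertion, we may assume $\varepsilon<1/2$. Take the uniform measure on an $\varepsilon$-octahedron of size $N^2$ at level $r$. A sample of size $N$ is a partial transversal with probability at least $1/2$. Every set of radius at most $r+\varepsilon$ has mass at most $1/2$. Thus $h(\varepsilon)>N$ for every $N$, and Theorem 1 applies. ∎

### C.2 Codes from the absence of octahedra

**Lemma 5.** *In the Rips case, let $m\ge1$ be an integer with $\operatorname{oct}(\varepsilon)\le m$, and let $0<\gamma\le1/2$. Then $X$ has $(3\varepsilon,\gamma)$-codes of length $O(m\log(1/\gamma)\log(m/\gamma))$.*

*Proof.* Fix $\mu$, its support $P$, and $r$. Put $N_j(p)=\{q\in P:\rho(\{p,q\})\le r+j\varepsilon\}$. Call a set a *$j$-clique* if its radius is at most $r+j\varepsilon$. In the Rips case, this is a condition on pairs.

*Claim.* If $\mu(V\setminus N_j(p))\le\alpha$ for all $p\in V$, then $V$ contains a $(j+1)$-clique $Q$ with $\mu(V\setminus Q)\le2m\alpha$.

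To see this, take a maximal family of pairs $p_i^\pm\in V$ forming an $\varepsilon$-octahedron at level $r+j\varepsilon$. It has at most $m$ pairs. Put

$$Q=V\cap\bigcap_i\big(N_j(p_i^+)\cap N_j(p_i^-)\big).$$

Then $\mu(V\setminus Q)\le2m\alpha$. A pair in $Q$ of radius above $r+(j+1)\varepsilon$ would extend the family, so $Q$ is a $(j+1)$-clique. This proves the claim. Fix one such $Q$ for each $V$ and $j$.

Now let $\rho(S)\le r$. We code $S$ in three stages.

*Stage 1: cover $S$ by a few cliques.* Start with $T=P$. While $\mu(T)>\gamma/2$, put

$$W=\{p\in T:\ \mu(T\setminus N_0(p))>\mu(T)/(4m)\}.$$

- If $S\cap W\ne\varnothing$, write a point $p$ of this set and replace $T$ by $T\cap N_0(p)$.
- Otherwise, write a blank. By the claim, $V=T\setminus W$ contains a $1$-clique $Q$ with $\mu(V\setminus Q)\le\mu(T)/2$. Record $Q$ and replace $T$ by $V\setminus Q$.

Every step multiplies $\mu(T)$ by at most $1-1/(4m)$, and every blank by at most $1/2$. So this stage uses $O(m\log(1/\gamma))$ letters and records at most $L=\lceil\log_2(2/\gamma)\rceil$ cliques. If $U$ is their union, then $S\subseteq U\cup T$ at the end.

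*Stage 2: remove most points that are far from $S$.* Let $B=\{b\in P:S\not\subseteq N_2(b)\}$. For each $b\in B$, choose $a(b)\in S\setminus N_2(b)$. Let $Q$ be a recorded clique and let $\varnothing\ne B'\subseteq B\cap Q$. We show that

$$\mu(B'\setminus N_1(a))\ge\frac{\mu(B')}{2m}\quad\text{for some }a\in S. \tag{11}$$

Suppose not. On $B'$, draw an arrow $b\to b'$ when $b'\notin N_1(a(b))$. Every vertex has a loop, and every out-neighborhood has mass below $\mu(B')/(2m)$. In any nonempty induced subgraph, the $\mu$-averages of the in-neighborhood and out-neighborhood masses are equal. So some vertex has in- and out-neighbors of total mass below $\mu(B')/m$.

Select such a vertex, delete its neighbors, and repeat. After $m$ rounds some vertex remains. We can therefore select $b_1,\dots,b_{m+1}$ with no arrows between distinct members. The points $a(b_i)$ lie in the $0$-clique $S$, and the points $b_i$ lie in the $1$-clique $Q$. Moreover, $b_j\in N_1(a(b_i))$ for $i\ne j$, while $b_i\notin N_2(a(b_i))$. This is an $\varepsilon$-octahedron of size $m+1$ at level $r+\varepsilon$, a contradiction. So (11) holds.

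Put $\alpha=\gamma/(4m)$. For each recorded clique $Q$, start with $B'=B\cap Q$. Repeatedly write a point $a$ given by (11) and replace $B'$ by $B'\cap N_1(a)$. After at most $\lceil2m\log(L/\alpha)\rceil$ letters, $\mu(B')\le\alpha/L$. Let $A\subseteq S$ be the set of all letters of this stage, and put

$$V=U\cap\bigcap_{a\in A}N_1(a).$$

Then $S\cap U\subseteq V$ and $\mu(V\cap B)\le\alpha$.

*Stage 3: form one clique.* Let $V'=\{p\in V:\mu(V\setminus N_2(p))\le\alpha\}$. For $p\in S$ we have $V\setminus N_2(p)\subseteq V\cap B$. Hence $S\cap U\subseteq V'$. By the claim, $V'$ contains a $3$-clique $C_w$ with $\mu(V'\setminus C_w)\le2m\alpha=\gamma/2$. Put $E_w=T\cup(V'\setminus C_w)$. Then $\mu(E_w)\le\gamma$ and $S\subseteq C_w\cup E_w$.

Finally, $C_w$ and $E_w$ depend only on the word, padded with blanks. One replays Stage 1 until $\mu(T)\le\gamma/2$, and reads the remaining point letters as $A$. Assign empty sets to words that arise from no $S$. The total length is as stated. ∎

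*Proof of Theorem 3.* Put $m=1+\operatorname{oct}(\varepsilon)$. If $m>n$, then (4) is trivial. Otherwise it follows from Lemma 5 with $\gamma=1/n$ and Theorem 2. The criterion for estimability follows from (4) and Proposition 1.

For (5), note that $\operatorname{oct}$ is nonincreasing and vanishes on $[1,\infty)$. The hypotheses give $n^{-1/2}\le\varepsilon_n\le1$. Since $\operatorname{oct}(2\varepsilon_n)<4n\varepsilon_n^2$, the upper bound is (4) at $\varepsilon=2\varepsilon_n$.

For the lower bound, take $\varepsilon=\varepsilon_n/2$, so that $\operatorname{oct}(\varepsilon)\ge n\varepsilon^2$. If $n\varepsilon^2\ge2k+4$, apply Proposition 1 with $m=\lfloor n\varepsilon^2/2\rfloor$. Otherwise $\varepsilon_n\le C_kn^{-1/2}$, and we apply it with $\varepsilon_0$ and $m=1$. ∎

*Proof of Corollary 1.* We estimate $\operatorname{oct}(\varepsilon)$ for small $\varepsilon$.

*Euclidean ball.* Given an octahedron at level $r$, put $v_i=p_i^+-p_i^-$. Then $\|v_i\|>2(r+\varepsilon)$. For $i\ne j$,

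$$\|v_i+v_j\|\le\|p_i^+-p_j^-\|+\|p_j^+-p_i^-\|\le4r .$$

Let $\theta$ be the angle between $v_i$ and $v_j$. Projecting onto their bisector gives $\cos(\theta/2)\le r/(r+\varepsilon)\le1-\varepsilon$, so $\theta\ge\sqrt{8\varepsilon}$. Packing on the sphere gives $\operatorname{oct}(\varepsilon)=O(\varepsilon^{-(D-1)/2})$.

Conversely, take a centrally symmetric $4\sqrt\varepsilon$-separated subset of the unit sphere, of size $\Omega(\varepsilon^{-(D-1)/2})$. By the parallelogram law, its non-antipodal pairs have radius at most $\sqrt{1-4\varepsilon}\le1-2\varepsilon$. So it is an $\varepsilon$-octahedron. Hence $\varepsilon_n\asymp n^{-2/(D+3)}$.

*Geodesic sphere.* In any metric space, the triangle inequality shows that the points $p_i^+$ are $2\varepsilon$-separated. Conversely, a centrally symmetric $4\varepsilon$-separated subset of the sphere is an $\varepsilon$-octahedron at level $1-2\varepsilon$. So $\operatorname{oct}(\varepsilon)\asymp\varepsilon^{-D}$ and $\varepsilon_n\asymp n^{-1/(D+2)}$.

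*Hilbert ball.* The vectors $\pm e_i$ show that $\operatorname{oct}(1/4)=\infty$. ∎

## Appendix D. Proof of Theorem 4

Write $\bar B$ for closed balls.

**(a)** Fix an auxiliary Euclidean norm $|\cdot|$. For $F\subseteq P$ with $\rho(F)\le r$, the set $\bigcap_{p\in F}\bar B(p,r)$ is closed, convex and nonempty. Let $z(F)$ be its unique point of least Euclidean norm, with $z(\varnothing)=0$. To a word whose point letters form $F$, assign $C_w=P\cap\bar B(z(F),r)$ and $E_w=\varnothing$. Assign empty sets if $\rho(F)>r$.

Let $\rho(S)\le r$. The balls $\bar B(p,r)$, for $p\in S$, and the convex set $\{z:|z|<|z(S)|\}$ have empty intersection. By Helly's theorem, at most $D+1$ of these sets already have empty intersection. The last set must be among them. Hence $z(F)=z(S)$ for some $F\subseteq S$ with $|F|\le D$. So $X$ has $(0,0)$-codes of length $D$, and Theorem 2 applies.

**(b)** We follow the greedy construction of [6]. By (6) and completeness, each finite nonempty $F$ has a unique center $c(F)$ attaining $\rho(F)$. If $F\subseteq\bar B(y,s)$, then applying (6) to $c(F)$ and $y$ gives

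$$s^q-\rho(F)^q\ge2\kappa\,d(c(F),y)^q. \tag{12}$$

Let $0<\varepsilon\le1$. To a word whose point letters form $F\ne\varnothing$, assign $C_w=P\cap\bar B(c(F),r+\varepsilon)$ and $E_w=\varnothing$. Assign empty sets to the all-blank word.

To code a nonempty $S$ with $\rho(S)\le r$, start with a singleton $F_1\subseteq S$. While $S\not\subseteq\bar B(c(F_j),r+\varepsilon)$, add a point of $S$ outside this ball to obtain $F_{j+1}$. Put $v_j=r+\varepsilon-\rho(F_j)\in[\varepsilon,2]$. The added point shows that $d(c(F_j),c(F_{j+1}))\ge v_{j+1}$. Since radii are at most $1$, (12) gives

$$v_j-v_{j+1}\ge(2\kappa/q)\,v_{j+1}^q .$$

So at most $1+qa^{1-q}/(2\kappa)$ of the $v_j$ lie in an interval $[a,2a)$. Summing over $a=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $2$ gives $(\varepsilon,0)$-codes of length $O(\varepsilon^{1-q})$. Apply Theorem 2 with $\varepsilon=(\log n/n)^{1/(q+1)}$.

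For the lower bound, $L^p[0,1]$ contains $\ell^q$ isometrically. One uses disjointly supported functions if $p\ge2$, and independent Gaussians if $p<2$. Consider $\pm e_1,\dots,\pm e_m$ in $\ell^q$, and let $a=4q\varepsilon\le1$ with $(m-1)a^{q-1}\le1/2$. For every $u\in\{\pm1\}^m$,

$$\|au-u_ie_i\|^q=(1-a)^q+(m-1)a^q\le1-a/2 .$$

So transversals have radius at most $1-a/(2q)=1-2\varepsilon$, while antipodal pairs have radius $1$. Thus $\operatorname{oct}(\varepsilon)=\Omega(\varepsilon^{1-q})$. Apply Proposition 1 with $\varepsilon=n^{-1/(q+1)}$.

**(c)** We use two classical facts [13, Chapter 13]. A Banach space has nontrivial type if and only if its dual does. A space without nontrivial type contains, for every $N$, unit vectors that are $2$-equivalent to the standard basis of $\ell^1_N$.

*Sufficiency.* Type is preserved by equivalent norms. So let $X$ be the unit ball of $Z$, and let $Z^*$ have type $s\in(1,2]$. Suppose that $\mu$ is finitely supported, and that no set of radius at most $r+\varepsilon$ has mass at least $1-\varepsilon$. Then $r\le1$. The continuous convex functions $g_p(z)=(\|z-p\|-r)_+$ satisfy

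$$\sum_p\mu(p)g_p(z)\ge\varepsilon^2\qquad\text{for all }z\in Z .$$

The conjugate of $g_p$ is $\phi\mapsto\phi(p)+r\|\phi\|$ on the dual unit ball, and is $+\infty$ elsewhere. Fenchel duality for finite sums therefore gives functionals $\phi_p$ of norm at most $1$ such that, with $b_p=-\phi_p(p)-r\|\phi_p\|$,

$$\sum_p\mu(p)\phi_p=0,\qquad \sum_p\mu(p)b_p\ge\varepsilon^2,\qquad b_p+\phi_p(z)\le g_p(z).$$

Note that $|b_p|\le2$. Let $\bar b$ and $\bar\phi$ be the averages of $b_p$ and $\phi_p$ over $N$ independent samples. If the samples have radius at most $r$, they have approximate centers of norm at most $3$. Evaluating the last inequality at these centers gives $\bar b\le3\|\bar\phi\|$, and hence

$$\varepsilon^2\le|\bar b-\mathbb E\bar b|+3\|\bar\phi\| .$$

By symmetrization and type, the right side has expectation $O(N^{1/s-1})$. Markov's inequality now gives $h(\varepsilon)=O(\varepsilon^{-2s/(s-1)})$. Theorem 1 yields polynomial rates.

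*Necessity.* Suppose that $Z$ does not have nontrivial type. Then neither does any closed subspace of finite codimension. Mazur's construction of basic sequences therefore gives subspaces $Z_1,Z_2,\dots$ with two properties:

- the coordinate projections from their closed span onto the $Z_m$ are uniformly bounded;
- $Z_m$ has a normalized basis that is $2$-equivalent to the basis of $\ell^1_{m+2^m}$.

Label this basis by $p_i$, for $i\le m$, and $z_u$, for $u\in\{\pm1\}^m$. By Hahn–Banach, there are uniformly bounded functionals $\phi_{m,i}\in Z^*$ that vanish on the other subspaces and satisfy

$$\phi_{m,i}(p_j)=\mathbf 1_{i=j},\qquad \phi_{m,i}(z_u)=u_i/2 .$$

Then $\|z\|'=\max\{\|z\|/4,\ \sup_{m,i}|\phi_{m,i}(z)|\}$ is an equivalent norm. It satisfies $\|p_i\|'=1$ and $\|z_u-u_ip_i\|'\le1/2$. So the points $\pm p_i$ form a $\tfrac14$-octahedron of size $m$ in the new unit ball, for every $m$. By Proposition 1, that ball is not estimable. ∎
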